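\documentclass[10pt]{amsart}
\usepackage{amssymb}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bO}{\mathcal{O}}

\begin{document}
\title[The limit law of Polyak SGD]{The limit law of stochastic gradient descent with Polyak's learning rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Stochastic gradient descent (SGD) with a well chosen $1/k$ schedule is asymptotically normal. We ask what happens when the schedule is replaced by the Polyak learning rate of Oberman and Prazeres. We prove that $\sqrt k(x_k-x^*)$ still converges in law, but that the limit has a power-law tail, even for bounded noise, and that the law of the iterated logarithm fails. For isotropic noise in dimension $d$ the tail index is $d+4$, whatever the Hessian. The limit determines the true rate constant. For an isotropic Hessian we compute it: it lies between $1/2$ and $d/(d+2)$ times the constant of the best schedule. For a general Hessian it is always within a universal factor of its worst-case value, and so it can exceed the scheduled constant by a factor of the order of the condition number.
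\end{abstract}
\maketitle

\section{Introduction}
Stochastic gradient descent \cite{RM} minimizes a function $f:\R^d\to\R$ by the iteration
\begin{equation}\label{SGD}\tag{SGD}
x_{k+1}=x_k-h_k\big(\nabla f(x_k)+e_k\big),
\end{equation}
where $e_k$ is a mean zero error, typically due to mini-batching. When $f$ is strongly convex and the learning rate $h_k$ follows a schedule, the long-run behaviour is classical. If $h_k=a/k$ with $a$ large enough, then $\sqrt k(x_k-x^*)$ has a Gaussian limit \cite{Sacks,Fabian} and obeys a law of the iterated logarithm \cite{Pelletier}. A slower schedule combined with averaging gives the best covariance available to methods that see only samples \cite{PJ,DR}.

Oberman and Prazeres \cite{OP} replaced the schedule by a stochastic version of Polyak's rule \cite{Polyak},
\begin{equation}\label{SPLR}\tag{SPLR}
h_k=h(x_k),\qquad h(x)=\frac{2\,(f(x)-f^*)}{\E\big[\,|\nabla f(x)+e_k|^2\mid x_k=x\big]} .
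\end{equation}
We call the resulting method Polyak SGD. They gave an $\bO(1/k)$ bound on its mean squared error, with a constant no smaller than $\sigma^2/\mu^2$, where $\sigma^2$ is the noise variance and $\mu$ the strong convexity constant. They compared this bound with one for scheduled SGD. They also observed, on a quadratic in the plane, that Polyak SGD is faster on average than their optimal schedule.

Comparing two upper bounds cannot explain that observation, so in this article we ask for the limit law of Polyak SGD. Since $f(x_k)-f^*$ is of order $1/k$, one might expect $kh_k$ to settle at a constant and the Gaussian theory to apply. It does not settle. The learning rate stays random at leading order, and this changes the limit.

Let $H$ and $\Sigma$ be the Hessian and the noise covariance at $x^*$. Let $\lambda$ be the smallest eigenvalue of $H$, and let $\sigma^2=\tr\Sigma$. For $d\ge2$ and $\Sigma$ positive definite we prove the following.
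\begin{enumerate}
\item The vector $(\lambda/\sigma)\sqrt k\,(x_k-x^*)$ converges in law to a vector $Y$ whose law depends only on $H/\lambda$ and $\Sigma/\sigma^2$, and
\[
\E|x_k-x^*|^2\sim K\,\frac{\sigma^2}{\lambda^2k},\qquad K=\E|Y|^2 .
\]
If $H$ and $\Sigma$ are multiples of the identity, then $d/|Y|^2$ is chi-square with $d+4$ degrees of freedom.
\item The limit is never Gaussian: $\PP(|Y|>t)$ is of order $t^{-\kappa}$ for a finite $\kappa$. For isotropic noise, $\kappa=d+4$ for every $H$. Along a single run with bounded noise, the peaks of $\sqrt k|x_k-x^*|$ have height $(\log k)^{1/(\kappa-2)+o(1)}$ instead of $\sqrt{\log\log k}$.
\item If $H=\lambda I$, then $K$ is given by an explicit formula and lies in $[1/2,\,d/(d+2)]$. The corresponding constant for the best schedule is $1$. On the test problem of \cite{OP}, $K=1/2$ exactly.
\item On every problem $1/432\le K<1$, and $K\ge1/4$ if $\lambda$ is a multiple eigenvalue. Thus, unlike a schedule, Polyak SGD gains at most a constant factor when most of the noise lies in directions of high curvature.
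\end{enumerate}

The literature on stochastic Polyak rules consists mainly of upper bounds. The sampled rule of Loizou et al.\ \cite{Loizou} reaches a neighbourhood of $x^*$. The idealized rule studied by Gower et al.\ \cite{Gower}, which uses the sampled losses at $x^*$, has an $\bO(1/k)$ bound in the strongly convex case. For diminishing step sizes, Nguyen et al.\ \cite{NND} determine the worst-case constant up to a factor of $32$. The closest exact result we know is by Collins-Woodfin et al.\ \cite{HighLine}, who derive risk and learning rate curves for an idealized Polyak rule as $d\to\infty$. In that limit the learning rate is deterministic. We keep $d$ fixed and let $k\to\infty$, and we know of no earlier limit law for a Polyak rule in this regime.

Non-Gaussian limits for SGD are known to arise from noise of infinite variance \cite{BMY}, from flat minima \cite{ZMM}, and from multiplicative noise at a constant learning rate \cite{GSZ,JK}. Here the minimum is nondegenerate, the learning rate tends to zero, and the noise may be additive and bounded. Noise whose amplitude is a power of $f-f^*$ has also been used for global optimization \cite{ERY}.

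Our tools are standard. Passing to a diffusion in logarithmic time is the usual method in stochastic approximation \cite{KY}. Reducing a homogeneous diffusion to the sphere goes back to Khasminskii \cite{Khas}, and reading a power law from a zero of a principal eigenvalue comes from the theory of moment Lyapunov exponents \cite{Arnold,BS}.

\subsubsection*{Contents}
Section~\ref{sec:diffusion} introduces the limiting diffusion and solves the isotropic case. Section~\ref{sec:limit} proves the limit theorem, the tail estimate and the almost sure result. Section~\ref{sec:constant} studies $K$ and compares it with the scheduled constant. Section~\ref{sec:examples} works out two examples.

\subsection{Notation and assumptions}
Let $\cF_k$ be generated by $x_0,e_0,\dots,e_{k-1}$, and write $\E_k$ for expectation given $\cF_k$. The starting point is deterministic and $d\ge2$. We assume the following throughout.
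\begin{itemize}
\item[(A1)] $f$ is $\mu$-strongly convex and $L$-smooth, and $\nabla f$ is differentiable at $x^*$ with derivative $H$.
\item[(A2)] $\E_ke_k=0$, $\E_k[e_ke_k^\top]=\Sigma(x_k)$ and $\E_k|e_k|^3\le C(1+|x_k-x^*|)^3$. As $x\to x^*$, $\Sigma(x)$ tends to a positive definite matrix $\Sigma=\Sigma(x^*)$.
\item[(A3)] Almost surely, $x_k\ne x^*$ for every $k$.
\end{itemize}
Assumption (A2) covers mini-batches from a finite sum of functions with Lipschitz gradients, provided these gradients span $\R^d$ at $x^*$ and the batch is not the whole sum. Assumption (A3) excludes runs that land exactly on $x^*$ and stop. It holds if $x_0\neq x^*$ and the conditional law of the noise has no atoms. Section~\ref{sec:examples} verifies it in a discrete example.

The method is unchanged if $x$, $f$, $e$, $h$ are replaced by $\lambda(x-x^*)/\sigma$, $\lambda(f-f^*)/\sigma^2$, $e/\sigma$, $\lambda h$. Until Section~\ref{sec:examples} we therefore normalize
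\[
x^*=0,\qquad f^*=0,\qquad \lambda=1,\qquad \tr\Sigma=1 .
\]
Let $\delta_-\le\delta_+<1$ be the extreme eigenvalues of $\Sigma$, so that $1/\delta_+$ is the effective rank of the noise. For $y\in D=\R^d\setminus\{0\}$ write
\[
r=|y|,\qquad\theta=y/r,\qquad Q(y)=y^\top Hy\ge r^2,\qquad s(y)=\theta^\top\Sigma\theta\in[\delta_-,\delta_+].
\]
Positive constants $c,C$ may depend on the problem and change from line to line. We write $A\asymp B$ for $cB\le A\le CB$. The assumptions give
\begin{equation}\label{hsize}
h(x)\asymp\min(|x|^2,1),\qquad h(x)=Q(x)+o(|x|^2)\quad\text{as }x\to0 .
\end{equation}

\section{The Limiting Diffusion}\label{sec:diffusion}
We will show that $\sqrt k\,x_k$, in the time $t=\log k$, follows
\begin{equation}\label{SDE}\tag{SDE}
dY_t=\big(\tfrac12Y_t-Q(Y_t)HY_t\big)\,dt+Q(Y_t)\,\Sigma^{1/2}dW_t .
\end{equation}
For the schedule $a/k$ one gets the same equation with the constant $a$ in place of $Q(Y_t)$, which is an Ornstein--Uhlenbeck process. The generator of \eqref{SDE} is
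\[
\cA\phi=\tfrac12\,y\cdot\nabla\phi+Q\,\cG\phi,\qquad
\cG\phi=-Hy\cdot\nabla\phi+\tfrac12Q\tr(\Sigma\nabla^2\phi).
\]
The operator $\cG$ preserves the degree of a homogeneous function. Differentiation gives
\begin{equation}\label{powers}
\cG r^p=\frac p2\,Q\,r^{p-2}\big((p-2)s-1\big),\qquad
\cG\log r^2=-\frac Q{r^2}(1+2s).
\end{equation}
Let $P_t$ be the transition kernel of \eqref{SDE}, and put $\Phi=r^2+r^{-2}$.

\begin{lemma}\label{lem:erg}
Started in $D$, the solution of \eqref{SDE} stays in $D$ for all time. It has a unique invariant probability $\nu$ on $D$. This law has a density, and
\begin{equation}\label{mixing}
\|P_t(y,\cdot)-\nu\|_{TV}\le C\Phi(y)e^{-ct}.
\end{equation}
If $Y$ has law $\nu$, and $\phi\in C^2(D)$ satisfies $|\phi|+r|\nabla\phi|+r^2|\nabla^2\phi|\le C\Phi$, then
\begin{equation}\label{stat}
\E\,\cA\phi(Y)=0 .
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{powers},
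\[
\cA\Phi=r^2-Q^2-r^{-2}+Q^2r^{-4}(1+4s)\le C-\Phi-\tfrac12r^4 .
\]
The sublevel sets of $\Phi$ are compact in $D$. The diffusion has smooth coefficients and is elliptic on the connected set $D$, so it has positive continuous transition densities. For such a process, the Foster--Lyapunov theorems \cite[Theorems 2.1, 4.2 and 6.1]{MT} say that the displayed inequality implies non-explosion in $D$, a unique invariant probability, the bound \eqref{mixing}, and $\int(\Phi+r^4)\,d\nu<\infty$. The law $\nu$ inherits a density from $P_t$.

Invariance gives \eqref{stat} when $\phi$ has compact support in $D$. In general, apply this to $\phi_n=\phi\,\chi(n^{-1}\log r)$, where $\chi$ is smooth, compactly supported and equal to $1$ near $0$. We have $|\cA\phi_n|\le C(1+r^2)\Phi$ uniformly in $n$, so dominated convergence applies.
\end{proof}

From now on $Y$ has law $\nu$, and $K=\E|Y|^2$. In the isotropic case $\nu$ is explicit.

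\begin{theorem}\label{thm:iso}
Suppose $H=I$ and $\Sigma=I/d$. Then $d/|Y|^2$ has the law $\chi^2_{d+4}$, and $Y/|Y|$ is uniform and independent of $|Y|$. In particular $K=d/(d+2)$.
\end{theorem}
\begin{proof}
By uniqueness, $\nu$ is invariant under rotations. By \eqref{powers} and It\^o's formula, $Z_t=d/|Y_t|^2$ solves
\[
dZ_t=(d+4-Z_t)\,dt+2\sqrt{Z_t}\,dB_t
\]
for a scalar Brownian motion $B$. The invariant density of this equation is proportional to $z^{(d+4)/2-1}e^{-z/2}$. Finally, $\E[1/\chi^2_{d+4}]=1/(d+2)$.
\end{proof}

\section{The Limit Law of Polyak SGD}\label{sec:limit}
In this section $x_k,h_k$ are given by \eqref{SGD} and \eqref{SPLR}.

\subsection{Basic inequality}
Write $\theta_k=x_k/|x_k|$, and let $\xi_k=h_k(\nabla f(x_k)+e_k)/|x_k|$ be the relative step. By \eqref{SPLR}, (A2) and \eqref{hsize},
\begin{equation}\label{xi}
\E_k|\xi_k|^2=\frac{2h_kf(x_k)}{|x_k|^2}\le Lh_k,\qquad
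\E_k|\xi_k|^3\le C\min(|x_k|^3,1)\le Ch_k .
\end{equation}
Strong convexity gives $x\cdot\nabla f(x)\ge f(x)+\frac\mu2|x|^2$. Hence
\begin{equation}\label{basic}
\frac{\E_k|x_{k+1}|^2}{|x_k|^2}=\E_k|\theta_k-\xi_k|^2\le1-\mu h_k ,
\end{equation}
which is the one-step inequality of \cite{OP}.

\subsection{Convergence in law}
\begin{theorem}\label{thm:limit}
As $k\to\infty$, the pair $(\sqrt k\,x_k,\ kh_k)$ converges in law to $(Y,Q(Y))$. Moreover,
\[
k\,\E|x_k|^2\to K,\qquad k\,\E f(x_k)\to\tfrac12\E Q(Y).
\]
\end{theorem}

We need two lemmas. The first keeps $\sqrt k\,x_k$ away from infinity. The second keeps it away from the origin, which matters because the point mass at $0$ is also invariant for \eqref{SDE}.

\begin{lemma}\label{lem:upper}
There is $p\in(2,3]$ such that $\E|x_k|^p\le Ck^{-p/2}$. Also, $x_k\to0$ almost surely.
\end{lemma}
\begin{proof}
For $1<\alpha\le\frac32$, the second derivative of $z^\alpha$ is at most $\frac32(\alpha-1)\max(z^{-1},z^{-1/2})$. Taylor's formula with integral remainder therefore gives, for $z\ge0$ and an absolute constant $C$,
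\[
z^\alpha\le1+\alpha(z-1)+C(\alpha-1)\min\big(|z-1|^2,|z-1|^{3/2}\big).
\]
Take $z=|\theta_k-\xi_k|^2$. Then $|z-1|\le2|\xi_k|+|\xi_k|^2$, so the minimum is at most $C(|\xi_k|^2+|\xi_k|^3)$. Thus
\begin{align*}
\E_k|\theta_k-\xi_k|^{2\alpha}&\le1-\mu h_k+C(\alpha-1)h_k&&\text{by \eqref{basic} and \eqref{xi}}\\
&\le1-\tfrac12\mu h_k&&\text{for $\alpha$ close to $1$.}
\end{align*}
Fix such an $\alpha$, and set $p=2\alpha$ and $U_k=|x_k|^p$. By \eqref{hsize},
\[
\E_kU_{k+1}\le U_k-c\,\Psi(U_k),\qquad\Psi(u)=\int_0^u\min(t^{2/p},1)\,dt .
\]
Since $\Psi$ is convex, $u_k=\E U_k$ satisfies $u_{k+1}\le u_k-c\Psi(u_k)$. Hence $u_k\to0$, and eventually $u_{k+1}\le u_k-cu_k^{1+2/p}$. It follows that $u_k^{-2/p}$ grows at least linearly. The nonnegative supermartingale $U_k$ converges almost surely, and its limit is $0$ by Fatou's lemma.
\end{proof}

\begin{lemma}\label{lem:lower}
For every $\epsilon>0$, $\limsup_k\PP(k|x_k|^2<\epsilon)\le C\epsilon$.
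\end{lemma}
\begin{proof}
Let $B_k=\{|\xi_k|>1/2\}$. By \eqref{xi} and Lemma~\ref{lem:upper}, $\PP(B_k)\le C\E|x_k|^p$ is summable. For $|\theta|=1$ and $|\xi|\le1/2$ we have
\[
|\theta-\xi|^{-2}\le1+2\theta\cdot\xi+C|\xi|^2 ,
\]
and with $C\ge1$ the right side is nonnegative for all $\xi$. Therefore
\begin{align*}
\E_k\big[|x_{k+1}|^{-2}1_{B_k^c}\big]&\le|x_k|^{-2}(1+Ch_k)&&\text{by \eqref{xi}}\\
&\le|x_k|^{-2}+C&&\text{by \eqref{hsize}.}
\end{align*}
Iterate from time $m$, and apply Markov's inequality given $\cF_m$. This yields
\[
\PP(k|x_k|^2<\epsilon)\le\sum_{j\ge m}\PP(B_j)+\E\min\Big(1,\ \frac{\epsilon}{k|x_m|^2}+C\epsilon\Big).
\]
Let $k\to\infty$, using (A3), and then let $m\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Put $y_k=\sqrt k\,x_k$. By the two lemmas, the laws of $y_k$ are tight in $\R^d$, and the set $\mathcal M$ of their subsequential limits is a tight family of probabilities on $D$. We have
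\[
y_{k+1}=\sqrt{1+\tfrac1k}\,\Big(y_k-\frac{kh_k}{k}\,\sqrt k\,\nabla f(x_k)-\frac{kh_k}{\sqrt k}\,e_k\Big).
\]
Uniformly for $y$ in bounded sets, $kh(y/\sqrt k)\to Q(y)$, $\sqrt k\,\nabla f(y/\sqrt k)\to Hy$ and $\Sigma(y/\sqrt k)\to\Sigma$. So, uniformly for bounded $y_k$, the increment $\zeta_k=y_{k+1}-y_k$ satisfies
\begin{align*}
k\,\E_k\zeta_k&=\tfrac12y_k-Q(y_k)Hy_k+o(1),\\
k\,\E_k[\zeta_k\zeta_k^\top]&=Q(y_k)^2\Sigma+o(1),\qquad k\,\E_k|\zeta_k|^3=o(1).
\end{align*}
We use the diffusion approximation theorem \cite[Chapter 7, Theorem 4.1]{EK}. It gives weak convergence to a diffusion with continuous coefficients and a well-posed martingale problem, provided the initial laws converge and, up to the exit from each ball, the accumulated drift and covariance converge and the largest jump tends to zero in $L^2$. The last display gives these local conditions for $t\mapsto y_{\lfloor me^t\rfloor}$ as $m\to\infty$, because step $k$ lasts $\log(1+1/k)\sim1/k$. The martingale problem for \eqref{SDE} is well posed on $\R^d$, since the coefficients are locally Lipschitz and there is no explosion.

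Suppose that $y_{k_j}$ converges in law to $\rho\in\mathcal M$, and fix $T>0$. Along a further subsequence, $y_{\lfloor e^{-T}k_j\rfloor}$ converges in law to some $\rho_T\in\mathcal M$. Hence $\rho=\rho_TP_T$. Since $\mathcal M$ is tight in $D$, \eqref{mixing} shows that $\rho_TP_T\to\nu$ as $T\to\infty$. Thus $\rho=\nu$.

The remaining claims follow from \eqref{hsize}, from $f(x)=\frac12Q(x)+o(|x|^2)$ and $f(x)\le\frac L2|x|^2$, and from the uniform integrability of $|y_k|^2$ given by Lemma~\ref{lem:upper}.
\end{proof}

\subsection{The tail of the limit}
\begin{theorem}\label{thm:tail}
There is a number $\kappa$ with
\[
4+\frac1{\delta_+}\le\kappa\le4+\frac1{\delta_-}
\]
such that $\PP(|Y|>t)\asymp t^{-\kappa}$ as $t\to\infty$. If $\Sigma=I/d$, then $\kappa=d+4$ for every $H$.
\end{theorem}

By Fatou's lemma it follows that $k^{p/2}\E|x_k|^p\to\infty$ for $p\ge\kappa$, even if the noise is bounded. The proof uses a function adapted to $\cG$ in place of the norm.

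\begin{lemma}\label{lem:gauge}
There are $p_*\in[2+1/\delta_+,\,2+1/\delta_-]$ and a smooth positive function $N$ on $D$, homogeneous of degree one, such that for every smooth $\psi$
\begin{equation}\label{chain}
\cG\psi(N)=\tfrac12Q\,\Gamma\Big(\psi''(N)-\frac{p_*-1}{N}\psi'(N)\Big),
\qquad\Gamma=\nabla N^\top\Sigma\,\nabla N\asymp1 .
\end{equation}
\end{lemma}
\begin{proof}
Define $\cG_p$ on the unit sphere by $\cG(r^p\varphi(\theta))=r^p\,\cG_p\varphi(\theta)$. This is an elliptic operator on a compact connected manifold, with smooth coefficients that are polynomial in $p$. By the Krein--Rutman theorem it has a smooth positive eigenfunction $\varphi_p$ with a real eigenvalue $\Lambda(p)$. For any smooth $\varphi>0$, evaluation at the extrema of $\varphi_p/\varphi$ gives
\[
\min\frac{\cG_p\varphi}{\varphi}\le\Lambda(p)\le\max\frac{\cG_p\varphi}{\varphi}.
\]
The choice $\varphi=\varphi_{p_0}$ shows that $\Lambda$ is continuous at $p_0$. The choice $\varphi=1$, with \eqref{powers}, shows that $\Lambda(2+1/\delta_+)\le0\le\Lambda(2+1/\delta_-)$.

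Let $p_*$ be a zero of $\Lambda$ in this interval, and set $N=r\varphi_{p_*}^{1/p_*}$. The chain rule reads $\cG\psi(N)=\psi'(N)\cG N+\frac12Q\Gamma\psi''(N)$. Since $\cG N^{p_*}=0$, it gives $\cG N=-\frac12(p_*-1)Q\Gamma/N$, and \eqref{chain} follows. Finally, $\Gamma$ is homogeneous of degree zero, and it never vanishes because $y\cdot\nabla N=N>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
Set $\kappa=p_*+2$. Let $\chi$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[4,\infty)$, with $\chi'<0$ on $(1,4)$. Apply \eqref{stat} to $\psi(N)$, where $\psi'(u)=u^{p_*-1}\chi(u/t)$. With all functions evaluated at $Y$, \eqref{chain} gives
\[
I(t):=\E\big[N^{p_*}\chi(N/t)\big]
=\frac1t\,\E\big[Q^2\,\Gamma N^{p_*-1}|\chi'(N/t)|\big]
\asymp t^{\kappa}\,\E|\chi'(N/t)| .
\]
Consequently
\begin{equation}\label{shell}
\PP(\tfrac32t\le N\le3t)\le Ct^{-\kappa}I(t),\qquad\PP(N\ge t)\ge ct^{-\kappa}I(t).
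\end{equation}
Suppose $\E N^q<\infty$ for some $q\in[0,p_*]$. Then $I(t)\le Ct^{p_*-q}$. Summing the first bound in \eqref{shell} over dyadic shells gives $\PP(N>t)\le Ct^{-q-2}$, and so $\E N^{q+1}<\infty$. Starting from $q=0$, we reach $\E N^{p_*}<\infty$ in finitely many steps.

Hence $I(t)$ has a finite positive limit, and \eqref{shell} yields $\PP(N>t)\asymp t^{-\kappa}$. Since $N\asymp r$, the theorem follows.
\end{proof}

\begin{remark}
The index $\kappa$ depends on the noise only through its normalized covariance. Enlarging the mini-batch therefore shrinks the error but does not lighten its tail.
\end{remark}

\subsection{Fluctuations along one run}
Under a law of the iterated logarithm, the upper limit in the next theorem would be zero. In the isotropic case the exponent matches the Dvoretzky--Erd\H os escape rate \cite{DE} for Brownian motion in dimension $d+4$.

\begin{theorem}\label{thm:path}
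Suppose in addition that $|e_k|\le C(1+|x_k|)$. Then, almost surely,
\[
\limsup_{k\to\infty}\frac{\log(\sqrt k\,|x_k|)}{\log\log k}=\frac1{\kappa-2}.
\]
\end{theorem}
\begin{proof}
Write $N_k=N(x_k)$, and recall that $\kappa-2=p_*$. Near the origin, $|x_{k+1}-x_k|\le C|x_k|^2$. For real $p$, Taylor's formula gives
\[
\E_kN_{k+1}^p-N_k^p=(Q\,\cG N^p)(x_k)+o(|x_k|^{p+2}).
\]
By \eqref{chain}, for each $p\notin\{0,p_*\}$ there is thus $\rho>0$ such that
\begin{equation}\label{drift}
\frac{\E_kN_{k+1}^p-N_k^p}{p(p-p_*)}\asymp N_k^{p+2}\qquad\text{when }N_k\le\rho .
\end{equation}
In the first two steps we fix $m$, condition on $\cF_m$, and let $\tau$ be the first $k\ge m$ with $N_k>\rho$. Since $x_k\to0$, the events $\{\tau=\infty\}$ exhaust the probability space as $m\to\infty$. So it suffices to obtain the bounds on these events.

\emph{Upper envelope.} Let $0<p<p_*$ and $U_k=N_k^p1_{\{k<\tau\}}$. By \eqref{drift}, $\E_kU_{k+1}\le U_k-cU_k^{1+2/p}$. As in Lemma~\ref{lem:upper}, $\E U_k=\bO(k^{-p/2})$. For $\eta>0$, the maximal inequality for nonnegative supermartingales gives
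\[
\PP\Big(\sup_{k\ge2^n}U_k>2^{-np/2}n^{1+\eta}\Big)=\bO(n^{-1-\eta}).
\]
By Borel--Cantelli, $\sqrt kN_k=\bO((\log k)^{(1+\eta)/p})$. Letting $p\uparrow p_*$ and $\eta\downarrow0$ shows that the upper limit is at most $1/p_*$.

\emph{Lower envelope.} Let $p>2$ and $U_k=N_{k\wedge\tau}^{-p}$. By \eqref{drift} with exponent $-p$,
\[
U_k\le\E_kU_{k+1}\le U_k+CU_k^{1-2/p}.
\]
Jensen's inequality gives $\E U_k=\bO(k^{p/2})$. By Doob's inequality, $\max_{m\le k\le2^n}U_k$ exceeds $2^{np/2}n^2$ with probability $\bO(n^{-2})$. Since $p$ is arbitrary, for each $\eta>0$ we have almost surely
\begin{equation}\label{floor}
\sqrt kN_k\ge(\log k)^{-\eta}\qquad\text{for all large }k.
\end{equation}

\emph{Peaks.} Let $p>p_*$, and let $T_n$ be the first $k$ with $N_k\le4^{-n}$. These times are finite, and they tend to infinity by (A3). Since $N_{k+1}/N_k\to1$, the event $G_n=\{N_{T_n}\ge4^{-n}/2\}$ occurs for all large $n$. Let $A_n\in\cF_{T_{n+1}}$ be the event that $N_k\ge n^{1/p}4^{-n}$ for some $k\in[T_n,T_{n+1})$.

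Run the process from $T_n$ until $N_k$ leaves $(4^{-n-1},n^{1/p}4^{-n})$. For large $n$, the stopped process $N_k^p$ is a submartingale by \eqref{drift}, and $N_k$ overshoots the upper end by at most a factor of $2$. Optional stopping gives
\[
2^{-p}\le4^{-p}+2^pn\,\PP(A_n\mid\cF_{T_n})\qquad\text{on }G_n .
\]
So the conditional probabilities have an infinite sum. By L\'evy's form of the Borel--Cantelli lemma, $A_n$ occurs infinitely often.

If $k$ realizes $A_n$ and $n$ is large, then \eqref{floor} at time $T_n$ gives
\[
\sqrt kN_k\ge n^{1/p}\sqrt{T_n}\,N_{T_n}\ge n^{1/p}(\log k)^{-\eta}.
\]
The upper envelope gives $4^{-n}\le N_k\le k^{-1/3}$, so $n\ge c\log k$. The upper limit is therefore at least $1/p-\eta$. Let $p\downarrow p_*$ and $\eta\downarrow0$.
\end{proof}

\section{The Rate Constant}\label{sec:constant}
Although $\nu$ is not explicit in general, suitable test functions in \eqref{stat} determine or bound $K$. Inside expectations, all functions are evaluated at $Y$. Put
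\[
S(y)=y^\top\Sigma^{-1}y,\qquad J=\E[Q^2/r^2].
\]

\subsection{Basic identities}
\begin{lemma}\label{lem:id}
We have
\begin{gather}
K=\E Q^2,\label{id1}\\
\E\big[(1+2s)\,Q^2/r^2\big]=1,\label{id2}\\
2\,\E\big[Q\;Y^\top\Sigma^{-1}HY/S\big]=1+(d-2)\,\E[Q^2/S].\label{id3}
\end{gather}
Moreover,
\begin{equation}\label{order}
K\le\E Q\le J,\qquad\frac1{1+2\delta_+}\le J\le\frac1{1+2\delta_-}.
\end{equation}
\end{lemma}
\begin{proof}
Apply \eqref{stat} to $r^2$, $\log r^2$ and $\log S$. For the first two use \eqref{powers}. For the third use $\tr(\Sigma\nabla^2\log S)=2(d-2)/S$. The bounds \eqref{order} follow from $r^2\le Q\le Q^2/r^2$ and \eqref{id2}.
\end{proof}

\subsection{Isotropic Hessian}
\begin{theorem}\label{thm:exact}
Suppose $H=I$. Let $m$ be the average of $1/(\omega^\top\Sigma\omega)$ over unit vectors $\omega$. Then
\[
K=\frac{m}{2m-d+2}\in\Big[\frac12,\frac d{d+2}\Big].
\]
In particular, if $d=2$ then $K=1/2$ for every $\Sigma$.
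\end{theorem}
\begin{proof}
Here $Q=r^2$, so \eqref{id3} reads $2K=1+(d-2)M$ with $M=\E[r^4/S]$. Let $\omega=\Sigma^{-1/2}y/\sqrt S$. In the variable $\Sigma^{-1/2}y$, the operator $\tr(\Sigma\nabla^2)$ is the Laplacian and the drift is radial. Hence, for smooth $\varphi$ on the sphere,
\[
\cA\,\varphi(\omega)=\frac{r^4}{2S}\,(\Delta\varphi)(\omega),
\]
where $\Delta$ is the spherical Laplacian. Every smooth function of mean zero is of the form $\Delta\varphi$. So, by \eqref{stat}, the law of $\omega$ weighted by $r^4/S$ is $M$ times the uniform law. Since $r^2=S\,\omega^\top\Sigma\omega$,
\[
K=\E\Big[\frac{r^4}{S}\cdot\frac1{\omega^\top\Sigma\omega}\Big]=Mm .
\]
Eliminating $M$ gives the formula. The average of $\omega^\top\Sigma\omega$ is $1/d$, so $m\ge d$ by Jensen's inequality, and the bounds follow.
\end{proof}

\subsection{General Hessian}
\begin{theorem}\label{thm:bounds}
For all $H$ and $\Sigma$,
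\begin{equation}\label{universal}
\frac1{432}\le\frac1{16(1+2\delta_+)^3}\le K\le\frac1{1+2\delta_-}<1 .
\end{equation}
In addition:
\begin{itemize}
\item[(a)] If $H$ and $\Sigma$ commute, then $K\le d/(d+2)$. This is attained in every dimension.
\item[(b)] If the smallest eigenvalue of $H$ is multiple, then $K\ge1/4$. No larger constant holds in all dimensions.
\end{itemize}
\end{theorem}

The difficulty in the lower bound is that the noise in the flattest direction may be arbitrarily weak, or correlated with the other directions. The next lemma deals with both.

\begin{lemma}\label{lem:flat}
$J\le4(1+2\delta_+)\,\E Q$.
\end{lemma}
\begin{proof}
Let $a$ be a unit vector with $Ha=a$. Put $\beta=a^\top\Sigma a$ and $v=(a\cdot y)^2/r^2$. We have $\cG(a\cdot y)^2=-2(a\cdot y)^2+\beta Q$. Together with \eqref{powers} and the product and chain rules, this gives
\begin{align}
\cG v&=-2v+\frac Q{r^2}\Big(\beta-4(a\cdot\theta)\,a^\top\Sigma\theta+(1+4s)v\Big),\label{Gv}\\
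\cG\log v&=-2+\frac Q{r^2}\Big(1+2s-\frac\beta v\Big)\qquad\text{where }v>0.\label{Glogv}
\end{align}
Since $|a^\top\Sigma\theta|\le\sqrt{\beta s}$, the bracket in \eqref{Gv} is at least
\[
\beta-4\sqrt{\beta sv}+(1+4s)v\ge\frac\beta{1+4s}\ge\frac\beta{1+4\delta_+},
\]
where we minimized over $\sqrt v$. Define
\[
v_0=\beta\,\frac{2+4\delta_+}{1+4\delta_+},\qquad
F(v)=\begin{cases}v/v_0,&v\le v_0,\\1+\log(v/v_0),&v>v_0.\end{cases}
\]
Using \eqref{Gv} for $v<v_0$ and \eqref{Glogv} for $v>v_0$, we obtain in both cases
\[
\cG F(v)\ge-2+\frac{Q}{(2+4\delta_+)\,r^2}.
\]
The function $F(v)$ is homogeneous of degree zero, so $\cA F(v)=Q\,\cG F(v)$. Identity \eqref{stat} extends to it by mollifying $F$, because $F'$ is Lipschitz and $\nu(v=v_0)=0$. It gives $0\ge-2\E Q+J/(2+4\delta_+)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounds}]
The upper bound in \eqref{universal} is contained in \eqref{order}. For the lower bound,
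\begin{align*}
K&\ge(\E Q)^2/J&&\text{by Cauchy--Schwarz}\\
&\ge\frac{J}{16(1+2\delta_+)^2}&&\text{by Lemma~\ref{lem:flat}}\\
&\ge\frac1{16(1+2\delta_+)^3}&&\text{by \eqref{order}.}
\end{align*}

(a) If the matrices commute, then $y^\top\Sigma^{-1}Hy\ge S$. Also $1/S\le s/r^2$ by Cauchy--Schwarz. Hence
\begin{align*}
2\,\E Q&\le1+(d-2)\,\E[sQ^2/r^2]&&\text{by \eqref{id3}}\\
&=1+\tfrac12(d-2)(1-J)&&\text{by \eqref{id2}}\\
&\le1+\tfrac12(d-2)(1-\E Q)&&\text{by \eqref{order}.}
\end{align*}
So $K\le\E Q\le d/(d+2)$. Theorem~\ref{thm:iso} gives a case of equality.

(b) Choose a $2\times d$ matrix $P$ with $PH=P$ and $P\Sigma P^\top=I_2$, and put $w=Py$. For $\epsilon>0$,
\[
\cA\,\tfrac12\log(\epsilon+|w|^2)=\Big(\frac12-Q\Big)\frac{|w|^2}{\epsilon+|w|^2}+\frac{\epsilon\,Q^2}{(\epsilon+|w|^2)^2}.
\]
Apply \eqref{stat}, drop the last term, and let $\epsilon\to0$. Since $\nu(w=0)=0$, we get $\E Q\ge1/2$. By \eqref{id1}, $K\ge(\E Q)^2\ge1/4$.

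For sharpness take $\Sigma=I/d$ and $H=\diag(1,1,2,\dots,2)$. Let $v=(y_1^2+y_2^2)/r^2$, so that $Q/r^2=2-v$. Adding \eqref{Gv} for the first two coordinates gives
\[
\cG v=-2v+(2-v)(v+2/d)\le-v^2+4/d .
\]
By \eqref{stat} and $\E Q\le1$, we have $\E[Qv^2]\le4/d$, and hence $\E[Qv]\to0$ as $d\to\infty$. By \eqref{id2}, $\E[Q(2-v)]=d/(d+2)$, so $\E Q\to1/2$. Finally, $K=\E[Q/(2-v)]\to1/4$.
\end{proof}

\begin{remark}
We have not optimized the lower bound in \eqref{universal}, and we do not know whether (a) holds without commutation.
\end{remark}

\subsection{Comparison with scheduled SGD}\label{sec:comparison}
Let $f=Q/2$, and let the noise have constant covariance $\Sigma$.

Suppose first that $H=I$. Under any deterministic schedule, $u_k=\E|x_k|^2$ satisfies
\[
u_{k+1}=(1-h_k)^2u_k+h_k^2\ge\frac{u_k}{1+u_k},
\]
with equality for $h_k=u_k/(1+u_k)$. The best schedule therefore has $u_k=1/(k+u_0^{-1})$, and its rate constant is $1$. By Theorem~\ref{thm:exact}, Polyak SGD is strictly better than every schedule, by a factor between $1+2/d$ and $2$.

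For general $H$, the schedule $h_k=1/(k+1)$ has the classical constant
\[
K_S=\lim_kk\,\E|x_k|^2=\tr\big((2H-I)^{-1}\Sigma\big).
\]
This is small when most of the noise lies in directions of high curvature, whereas $K$ is never small. For example, take $\Sigma=I/d$ and $H=\diag(1,1,d,\dots,d)$ with $d\ge3$. Then $K_S\le3/d$, and Theorem~\ref{thm:bounds}(b) gives
\[
K/K_S\ge d/12=\|H\|/12 .
\]
This order is the worst possible, since $K<1$ and $K_S\ge1/(2\|H\|-1)$ on every problem.

The loss concerns only the distance to the minimizer. In function value, the constant of Polyak SGD is $\frac12\E Q<\frac12$, and that of the same schedule is $\frac12\tr(H(2H-I)^{-1}\Sigma)>\frac14$.

\section{Examples}\label{sec:examples}
We now return to the original units.

\subsection{The mean of points in the plane}
The test problem of \cite{OP} is $f(x)=\frac1{2n}\sum_{i=1}^n|x-a_i|^2$ with $a_i\in\R^2$, using a fresh random mini-batch of fixed size $b<n$ at each step. Here $H=I$ and the errors are bounded and i.i.d. Their covariance is positive definite unless the points are collinear.

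Assumption (A3) holds for Lebesgue-almost every $x_0$. Indeed, each of the finitely many possible updates is a real-analytic map of $\R^2$ whose Jacobian at $x^*$ is the identity. Preimages of null sets under such a map are null.

Theorems~\ref{thm:limit} and~\ref{thm:exact} then give
\[
\E f(x_k)-f^*\sim\frac{\sigma^2}{4k},
\]
while by Section~\ref{sec:comparison} the best schedule gives $\sigma^2/(2k)$. So \eqref{SPLR} asymptotically halves the excess loss, for every non-collinear data set and every such batch size. This agrees with the ordering observed in \cite{OP}.

\subsection{Preconditioned Polyak SGD}
Write $G_k=\nabla f(x_k)+e_k$, and consider
\[
x_{k+1}=x_k-\frac{2(f(x_k)-f^*)}{\E_k[G_k^\top H^{-1}G_k]}\,H^{-1}G_k .
\]
In the variable $H^{1/2}x$ this is Polyak SGD with Hessian $I$ and noise covariance $H^{-1/2}\Sigma H^{-1/2}$. Under (A1)--(A3), Theorems~\ref{thm:limit} and~\ref{thm:exact} give
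\[
k\,\big(\E f(x_k)-f^*\big)\to K\cdot\tfrac12\tr(H^{-1}\Sigma),\qquad\frac12\le K\le\frac d{d+2}.
\]
The quantity $\frac12\tr(H^{-1}\Sigma)$ is the asymptotic risk of averaged SGD, and it is the local minimax bound for methods that see only samples \cite{PJ,DR}. The preconditioned method is strictly below it on every such problem. This is possible because $f(x_k)-f^*$ is information about the population that samples do not provide. The smaller mean error comes with the power-law tail of Theorem~\ref{thm:tail}.

\end{document}
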